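# The Complexity of Ferromagnetic Ising with Weak Local Fields on the Cubic Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg and Jerrum proved that approximating the partition function of a ferromagnetic Ising system with local fields is equivalent to #BIS, the problem of approximately counting independent sets in bipartite graphs. In their theorem the graph, the interactions and the fields are all part of the input. We show that the equivalence survives when the graph is the $d$-dimensional torus of side $L$, with $d\ge3$ fixed, the interaction is uniform, and the temperature is any fixed one below the critical temperature of $\mathbb Z^d$. Only the fields are left to encode the instance, and they may be required to have magnitude at most $L^{-a}$, for any fixed $a<1$. The exponent is sharp unless #BIS has an FPRAS: for $a>1$, on the same graphs and at the same temperatures, we give a randomised polynomial-time algorithm that achieves any fixed inverse-polynomial relative error, whatever the signs of the fields.

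## 1 Introduction

### 1.1 The Ising model on the lattice

Let $G=(V,E)$ be a graph, let $\lambda=e^{2\beta}>1$, and give each vertex $x$ a real *field* $h_x$. The partition function is
$$Z(h)=\sum_{\sigma:V\to\{-1,+1\}}\lambda^{|\{xy\in E:\ \sigma_x=\sigma_y\}|}\exp\Big(\sum_x h_x\sigma_x\Big).$$
Up to an easily computed factor, this is the partition function of [10] with edge weights $\lambda$ and vertex weights $\mu_x=e^{2h_x}$. The field is *consistent* if it does not take both positive and negative values. Write $\|h\|=\max_x|h_x|$.

We study the torus $\mathbb T=(\mathbb Z/L\mathbb Z)^d$ with nearest-neighbour edges. Let $\beta_c(d)$ be the inverse temperature at which spontaneous magnetisation appears on $\mathbb Z^d$, and let $\lambda_c(d)=e^{2\beta_c(d)}$.

### 1.2 The complexity of approximating the partition function

We use fully polynomial randomised approximation schemes (FPRAS) and approximation-preserving reductions, written $\le_{\rm AP}$, as in Dyer, Goldberg, Greenhill and Jerrum [9]. The reference problem is the following.

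*Name.* #BIS.
*Instance.* A bipartite graph $B$.
*Output.* The number of independent sets of $B$.

Jerrum and Sinclair [14] gave an FPRAS for $Z(h)$ when $h$ is consistent. Goldberg and Jerrum [10, Theorem 1] proved that the problem with arbitrary fields is AP-interreducible with #BIS. On the algorithmic side, Liu and Yin [15] recently approximated #BIS in time $\exp(\widetilde O(n^{1/3}))$, and Helmuth, Lee, Perkins, Ravichandran and Wu [13] treated strong random fields on graphs of bounded degree.

The closest strengthening of the hardness result is due to Cai, Galanis, Goldberg, Guo, Jerrum, Štefankovič and Vigoda [5]. After the spins on one side of a bipartite graph are reversed, their theorem gives #BIS-hardness for a ferromagnet with constant fields $\pm h$ on graphs of bounded degree, in the non-uniqueness region of the regular tree. Their gadgets, which follow Sly [18], are random graphs and cannot be placed in a lattice. Nor is the tree threshold the right one for a lattice. Ding, Song and Sun [6, Corollary 1.8] proved strong spatial mixing on $\mathbb Z^d$ for all fields and all $\lambda<\lambda_c(d)$, and this leads to efficient algorithms by standard methods.

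We therefore consider $\lambda>\lambda_c(d)$. The following problem has three fixed parameters.

*Name.* Lattice Ising$(d,\lambda,a)$.
*Instance.* An integer $L\ge3$ and a field $h$ on $(\mathbb Z/L\mathbb Z)^d$ with $\|h\|\le L^{-a}$.
*Output.* The partition function $Z(h)$.

**Theorem 1.** *Let $d\ge3$, let $\lambda>\lambda_c(d)$ be rational, and let $a<1$. Then* Lattice Ising$(d,\lambda,a)\equiv_{\rm AP}$ #BIS. *The reduction from* #BIS *asks only for approximations with relative error $1/L$.*

**Theorem 2.** *Let $d\ge3$, let $\lambda>\lambda_c(d)$ be rational, and let $a>1$. For every fixed $A$ there is a randomised polynomial-time algorithm that approximates* Lattice Ising$(d,\lambda,a)$ *with relative error $L^{-A}$, with probability at least $3/4$.*

Thus, unless #BIS has an FPRAS, approximation with relative error $1/L$ changes from easy to hard at $a=1$. This is the scale at which the energy of a field on a macroscopic droplet matches the cost of its surface (compare [17]).

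We do not decide whether #BIS has an FPRAS, and we do not improve the running time of [15] on general graphs. The cases $a=1$ and $\lambda=\lambda_c(d)$ are left open. The exponent of the running time in Theorem 2 depends on $A$, so that algorithm is not claimed to be an FPRAS.

### 1.3 Specifying the input parameters

An instance lists a rational $\mu_x$ for every vertex. Changing every $h_x$ by at most $\eta$ changes $\log Z$ by at most $\eta L^d$. We may therefore describe our constructions with real fields and round them at the end.

The letters $c,C$ denote positive constants that may change from line to line, and $L$ is assumed large. A quantity is *negligible* if it is smaller than every fixed power of $1/L$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Distances are $\ell_\infty$ distances, and $\Lambda_n(x)$ is the box of radius $n$ about $x$.

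### 1.4 Outline of the paper

Section 2 describes the two low-temperature phases in a weak field. Theorem 2 is proved in Section 3. Section 4 shows that a suitable random field blocks correlations. Section 5 uses such a field to carve a network of large two-state "hubs" out of the torus, and proves Theorem 1.

Several ideas are borrowed. The coarse-graining is Pisztora's [16]. Reversing the spins together with a symmetric random field is the device of Ding and Zhuang [7]. Section 4 adapts the comparison between boundary influence and surface tension of Aizenman and Wehr [2] and of Aizenman, Harel and Peled [1]. Section 5 uses discrete versions of Widman's hole-filling argument and of De Giorgi's density estimate.

## 2 The low-temperature phases

Fix $d\ge3$ and $\lambda>\lambda_c(d)$, and put
$$\nu=\lceil\log^2L\rceil,\qquad k=\lfloor L^{1/(2d+2)}\rfloor .$$
A field is *weak* if $\|h\|\le L^{-1/2}$. In this section $G$ is a subgraph of $\mathbb T$, and edges outside $G$ are regarded as closed.

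### 2.1 Clusters and interfaces

We use the Edwards–Sokal representation [11]. A configuration is a set $\omega$ of *open* edges together with an assignment $\sigma$ that is constant on the clusters of $\omega$. Its weight is $(\lambda-1)^{|\omega|}\exp(\sum_x h_x\sigma_x)$. The total weight is $Z(h)$, and $Z(h;\mathcal E)$ denotes the weight of an event $\mathcal E$. At zero field, $\omega$ has the FK distribution. An FK boundary condition is a partition of the boundary vertices into wired classes.

Call $x$ *$r$-good* if the restriction of $\omega$ to $\Lambda_r(x)$ has a cluster that touches every face of the box and contains every open path in the box of diameter at least $r$. This is the *crossing cluster* at $x$. We need two known facts about FK measures with $\lambda>\lambda_c(d)$.

- **(P1)** (Pisztora [16] and Bodineau [3]; see [8, (3.1)].) There is $c_0>0$ such that, for large $r$ and every boundary condition on $\Lambda_{2r}(x)$, the vertex $x$ is $r$-good with probability at least $1-e^{-c_0r}$.
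- **(P2)** (Duminil-Copin, Goswami and Raoufi [8, Proposition 1.5].) If $4$ divides $n$, the probabilities that an edge of $\Lambda_{n/4}$ is open under the wired and free measures on $\Lambda_n$ differ by at most $\exp(-c(\log n)^{1+c})$.

By monotone coupling, (P2) shows that for $n\ge k$ the boundary condition on $\Lambda_n$ has negligible effect, in total variation, on the edges of $\Lambda_{n/4}$.

We also use the edge-isoperimetric inequalities [4]. A set $T$ with at most half the vertices of $\mathbb T$ has at least $c|T|^{1-1/d}$ boundary edges. If a $\pm1$ function on a box with sides of order $y$ changes sign across $i$ edges, then it takes its minority value at no more than $C\min(yi,\,i^{d/(d-1)})$ vertices.

Fix a large constant $r$, determined in Lemma 4. Call a vertex *good* if it is $r$-good and *bad* otherwise. A *bad component* is a component of the bad vertices when vertices at distance 1 are joined. Let $\Gamma$ be the union of the bad components of diameter at least $\nu$. Whether $x\in\Gamma$ depends only on the edges of $\Lambda_{\nu+r}(x)$.

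A cluster is *large* if its diameter is at least $k$, and *small* otherwise. Let $M^\pm$ be the union of the large clusters of spin $\pm$.

**Lemma 3.** *One can assign to each vertex $x$ a cluster $K(x)$, depending only on $\omega$, such that*

1. *$K(x)$ is the cluster of $x$ whenever that cluster is large;*
2. *$K(x)=K(x')$ for neighbours $x,x'\notin\Gamma$;*
3. *$K(x)$ has a vertex within distance $2\nu$ of $x$.*

*Proof.* The crossing clusters at two good neighbours share a path of diameter $r$, so they lie in one cluster of $\omega$.

The *hull* of a bad component of diameter less than $\nu$ is the component with its holes filled. Two hulls are nested or disjoint. The vertices outside a hull and at distance 1 from its component are good, and they form a connected set in the lattice [19]. They therefore determine a single cluster.

If $x\notin\Gamma$ lies in a hull, let $K(x)$ be the cluster determined by the largest such hull. Any other $x\notin\Gamma$ is good, and we let $K(x)$ be the cluster containing its crossing cluster. For $x\in\Gamma$, let $K(x)$ be the cluster of $x$.

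Properties 2 and 3 follow. For property 1, a large cluster through a good vertex contains the crossing cluster there, and a large cluster that meets a hull must pass through one of the good vertices surrounding it. □

Let $\varphi(x)$ be the spin of $K(x)$, and let $\Phi^\pm=\{x:\varphi(x)=\pm1\}$. Then $M^\pm\subseteq\Phi^\pm$, and every edge across which $\varphi$ changes has an endpoint in $\Gamma$.

A set $Q$ is *pure with sign $s$* if $Q\cap\Gamma=\emptyset$ and $\varphi=s$ on $Q$. A box with sides at least $2k$ that avoids $\Gamma$ is pure. It meets exactly one large cluster, and that cluster comes within $2\nu$ of each of its vertices.

For a set $U$, put $U^\circ=\{x:\Lambda_{2\nu}(x)\subseteq U\}$ and $\partial U=\{x\in U:\Lambda_{2\nu+1}(x)\not\subseteq U\}$. In the next two lemmas, $G$ contains all the lattice edges within $U$.

**Lemma 4.** *There is $c_1>0$ such that, for every weak field and every $i\ge1$,*
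$$\Pr\big(|\Gamma\cap U^\circ|\ge i\ \text{ and }\ M^-\cap U=\emptyset\big)\le e^{-c_1\max(i,\nu)}.$$

*Proof.* Fix a set $S$ of $n$ vertices whose boxes $\Lambda_{2r}(x)$ are disjoint and lie in $U$. Call the clusters formed by the open edges outside these boxes *pieces*. Condition on those edges, and on the spins of all pieces except the small pieces that meet a box.

If $M^-\cap U=\emptyset$, every large piece meeting a box has spin $+$. The edges in the boxes then have an FK distribution in which these pieces are wired together, reweighted by the fields on the small pieces. The reweighting factor lies between $\exp(\pm Cnk^d\|h\|)=\exp(\pm o(n))$. By (P1),
$$\Pr(\text{all of }S\text{ is bad and }M^-\cap U=\emptyset)\le(2e^{-c_0r})^n .$$

Each $x\in\Gamma\cap U^\circ$ lies in a bad subset of $\Lambda_\nu(x)$ that is connected by steps of length 1 and has diameter at least $\nu$. In the union of these subsets, choose a maximal set $S$ with mutual distances greater than $4r$. Then $|S|\ge\max(i,\nu)/(8r+1)^d$. If we join points of $S$ at distance at most $8r+1$, every component has at least $\nu/(10r)$ points.

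Choosing a root and a spanning tree in each component shows that there are at most $L^{10drn/\nu}(Cr^d)^n\le(2Cr^d)^n$ such sets of size $n$, with $C$ independent of $r$. Take $r$ so large that $4Cr^de^{-c_0r}\le1/4$, and sum over $n$. □

The next lemma is our Peierls argument. Fix $U$, a set $F_0$ of vertices outside $U$, a set $Y$ of edges none of which lies within $U$, and weak fields $h,h'$. Given $(\omega,\sigma)$, let $F$ be the union of the clusters of $\omega\setminus Y$ that meet $F_0\cup(M^-\cap U)$. Let $\sigma^F$ be $\sigma$ reversed on $F$. The configuration is *admissible* if $F\setminus U=F_0$ and $F\cap U\cap M^+=\emptyset$. Its *gain* is $\sum_x(h_x\sigma_x-h'_x\sigma^F_x)$.

**Lemma 5.** *There are constants $c_2,C_2>0$, depending only on $d$ and $\lambda$, such that the following holds for all $X\ge0$. The admissible configurations with*
$$c_2|\Gamma\cap U^\circ|\ \ge\ \mathrm{gain}+C_2\big(|Y|+k^{-1/3}|\Phi^-\cap\partial U|+\log L\big)+X$$
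*have total weight, in the field $h$, at most $e^{-X}Z(h')$.*

*Proof.* Fix the values $i=|\Gamma\cap U^\circ|$ and $j=|\Phi^-\cap\partial U|$. Map $(\omega,\sigma)$ to $(\omega\setminus Y,\sigma^F)$. The image has the same set $\Gamma\cap U^\circ$, and it has no large minus cluster meeting $U$. By Lemma 4, the images have total weight at most $e^{-c_1i}Z(h')$. The weight of a configuration is $(\lambda-1)^{|\omega\cap Y|}e^{\rm gain}$ times that of its image. Summing the first factor over $\omega\cap Y$ gives $\lambda^{|Y|}$.

It remains to count the choices of $F$ once $\omega$ is known. Clusters of $\omega\setminus Y$ that are not contained in $U$ are decided by $F_0$. Those containing an endpoint of $Y$ account for at most $4^{|Y|}$ choices. Any other cluster in $F$ is a large minus cluster $D$ of $\omega$ contained in $U$.

The sets $T_D=\{x\in U:K(x)=D\}$ are disjoint subsets of $\Phi^-$ with at least $k$ vertices each. So all but at most one of them have at least $\sqrt k$ boundary edges. Each boundary edge touches $\Gamma\cap U^\circ$ or $\Phi^-\cap\partial U$. Hence there are at most $1+C(i+j)/\sqrt k$ such clusters, and naming a vertex in each gives at most $\exp(C\log L+k^{-1/3}(i+j))$ choices.

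Take $c_2=c_1/2$ and sum over $i$ and $j$. □

Both lemmas also hold with the two signs exchanged.

### 2.2 Changing the field in a pure region

Let $D_u$ be the cluster of $u$, and let $h(D_u)$ be the total field on it. For a sign $s$, define
$$(g_u,f_u)=\begin{cases}(s,\ sh_u)&\text{if $D_u$ is large,}\\ \big(\tanh h(D_u),\ |D_u|^{-1}\log\cosh h(D_u)\big)&\text{otherwise.}\end{cases}$$
These quantities depend only on the edges of $\Lambda_k(u)$, and $|f_u|\le\|h\|$.

For a constant $\kappa$, let $\psi$ be the free FK measure on $\Lambda_{\kappa k}(x)$, and put
$$m_x^s(h)=\frac{\psi[g_xe^{f}]}{\psi[e^{f}]},\qquad f=\sum_{u\in\Lambda_{(\kappa-1)k}(x)}f_u .$$
For weak $h$ we have $f=O(1/k)$. By (P2) and supercriticality, $\psi(D_x\text{ is large})\ge c$. Hence $m_x^+(h)>0>m_x^-(h)$.

The measure $\psi$ can be sampled approximately in polynomial time [12]. So $m_x^s(h)$ can be estimated to any inverse-polynomial additive error in polynomial time.

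**Lemma 6.** *For every $A$ there is a $\kappa$ with the following property. If $h$ is weak and $G$ contains all the edges of $Q=\Lambda_{(\kappa+3)k}(x)$, then*
$$\Big|\mathbb E\big[(\sigma_x-m_x^s(h))\,\mathbf 1\{Q\text{ is pure with sign }s\}\big]\Big|\le C\Pr(Q\cap\Gamma\ne\emptyset)+L^{-A}.$$

*Proof.* Let $\Lambda=\Lambda_{\kappa k}(x)$. As in Lemma 4, condition on the edges outside $\Lambda$ and on the spins of all pieces except the small ones meeting $\Lambda$. Let $p$ be the conditional probability that $Q$ meets $\Gamma$.

When $Q$ is pure, its unique large cluster contains every large piece meeting $\Lambda$, and there is at least one such piece. So we may assume that these pieces exist and all have spin $s$, since otherwise the indicator vanishes.

The edges of $\Lambda$ now have the law of an FK measure $\psi'$, reweighted by a factor $e^{O(1/k)}$. When $Q$ is pure, this factor is $e^{f'}$, where $f'$ is the sum of $f_u$ over $\Lambda$ and the small pieces meeting it. In that case the mean of $\sigma_x$ given the edges is $g_x$. It therefore suffices, at the cost of an error $O(p)$, to show that
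$$\psi'[g_xe^{f'}]/\psi'[e^{f'}]=m_x^s(h)\pm L^{-A}.$$

Replace $f$ and $f'$ by $\theta f$ and $\theta f'$. Both ratios are analytic and bounded for complex $|\theta|\le ck$. At $\theta=1$, each is therefore within $O(k^{-j})$ of the sum of its first $j$ Taylor terms. Fix $j$ so that this error is $o(L^{-A})$, and put $\kappa=16^j+1$.

The Taylor coefficients are sums of joint cumulants of $g_x,f_{u_1},\dots,f_{u_i}$ with $i<j$. For some $n\in\{k,16k,\dots,16^{j-1}k\}$, none of the points $u_1,\dots,u_i$ lies in $\Lambda_{16n}(x)\setminus\Lambda_n(x)$. The variables then split into an inner group, depending on the edges of $\Lambda_{2n}(x)$, and an outer group, depending on edges outside $\Lambda_{8n}(x)$.

By (P2), the two groups are independent up to negligible error. So the cumulant is negligible if the outer group is non-empty. If the outer group is empty, the cumulant occurs in both sums, and its values under $\psi$ and $\psi'$ differ negligibly. There are only polynomially many cumulants. □

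For fields $h,v$ and a sign $s$, put
$$I^s(h,v)=\int_0^1\sum_xv_x\,m_x^s(h+\theta v)\,d\theta .$$
By sampling $\theta$ and $x$, this too can be estimated to inverse-polynomial error.

**Lemma 7.** *Fix $A$, and take $\kappa$ from Lemma 6 for the exponent $A+d$. Suppose that $sv_x\ge0$ for all $x$, that $Q$ contains $\Lambda_{(\kappa+3)k}(x)$ whenever $v_x\ne0$, and that $G$ contains the edges within $Q$. Suppose that, for all $\theta\in[0,1]$, the field $h+\theta v$ is weak and makes $Q$ pure w.o.p., and that at $\theta=1$ the sign is $s$ w.o.p. Then*
$$Z(h;\,Q\text{ is pure with sign }s)=Z(h+v)\,e^{-I^s(h,v)}\pm L^{-A}Z(h).$$

*Proof.* Let $I(\theta)$ be the integral defining $I^s$, stopped at $\theta$. Let $\mathcal P$ be the event that $Q$ is pure with sign $s$. Put
$$S(\theta)=Z(h+\theta v)e^{-I(\theta)},\qquad S_{\mathcal P}(\theta)=Z(h+\theta v;\mathcal P)e^{-I(\theta)} .$$
Lemma 6 gives
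$$S_{\mathcal P}'=S\sum_xv_x\,\mathbb E[(\sigma_x-m^s_x)\mathbf 1_{\mathcal P}]=o(L^{-A})\,S .$$
Applying Lemma 6 to both signs, and using $v_x(m_x^{-s}-m_x^s)\le0$, gives $S'\le o(L^{-A})S$. Hence $S(\theta)\le2Z(h)$ throughout, and $S_{\mathcal P}$ changes by $o(L^{-A})Z(h)$. Finally, $S_{\mathcal P}(1)/S(1)$ differs negligibly from 1. □

## 3 An algorithm for very weak fields

In this section we prove Theorem 2. We may assume that $1<a\le2$.

First, every field with $\|h\|\le3L^{-a}$ makes the whole torus pure w.o.p. To see this, apply Lemma 5 with $U=\mathbb T$, $F_0=Y=\emptyset$ and $h'=h$. If $\Phi^-$ is the minority, isoperimetry gives $|\Phi^-|\le CL|\Gamma|$. The gain is then at most $CL^{1-a}|\Gamma|=o(|\Gamma|)$. A non-empty $\Gamma$ has at least $\nu$ vertices, so we may take $X=c_2\nu/2$. The case in which $\Phi^+$ is the minority is symmetric.

Now let $h$ be the input, and let $v$ be the constant field $2L^{-a}$. The field $h+v$ is at least $L^{-a}$ everywhere. In a pure configuration, the large cluster has at least $(L/C\nu)^d$ vertices. Changing its spin from $-$ to $+$ multiplies the weight by at least $\exp(2L^{-a}(L/C\nu)^d)$. So the sign is $+$ w.o.p. under $h+v$, and likewise it is $-$ w.o.p. under $h-v$.

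Lemma 7, applied with exponent $A+1$, now gives
$$Z(h)=\big(1\pm3L^{-A-1}\big)\Big(Z(h+v)e^{-I^+(h,v)}+Z(h-v)e^{-I^-(h,-v)}\Big).$$
The fields $h\pm v$ are consistent, so their partition functions can be approximated by the algorithm of [14] (see the remark after Theorem 1 of [10] for non-uniform fields). The two integrals are estimated by sampling. This proves Theorem 2.

## 4 Screening by a random field

In this section $G$ is again a subgraph of $\mathbb T$, but the fields are arbitrary. Let $\Delta_n(x)\ge0$ be the difference between the means of $\sigma_x$ when all spins outside $\Lambda_n(x)$ are fixed to $+$ and when they are fixed to $-$. We regard fixed boundary spins as additional fields on their neighbours.

**Lemma 8.** *Suppose that removing a vertex set $\Sigma$ splits $G$ into two sides with no edges between them. Let $Z^{ij}$, for $i,j\in\{0,1\}$, be partition functions in which the field on the first side depends only on $i$ and the field on the second side depends only on $j$. Suppose that the four fields agree on $\Lambda_n(x)$ for all $x\in\Sigma$. Then*
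$$\Big|\log\frac{Z^{00}Z^{11}}{Z^{01}Z^{10}}\Big|\le C\sum_{x\in\Sigma}\Delta_n(x).$$

*Proof.* Let $O_j(\tau)$ be the partition function of the second side given the spins $\tau$ on $\Sigma$, and let $\phi=\log(O_1/O_0)$. Reversing one spin of $\tau$ changes $\phi$ by at most $8d\beta$. We have $Z^{10}/Z^{11}=\mathbb E^{11}e^{-\phi}$ and $Z^{01}/Z^{00}=\mathbb E^{00}e^{\phi}$. By Jensen's inequality,
$$\log\frac{Z^{00}Z^{11}}{Z^{01}Z^{10}}\le\mathbb E^{11}\phi-\mathbb E^{00}\phi .$$

On the union of the boxes $\Lambda_n(x)$, both laws lie stochastically between those with all-plus and all-minus boundary conditions. They can therefore be coupled so that they disagree at each $x\in\Sigma$ with probability at most $\Delta_n(x)$. This proves the upper bound. Exchanging the two values of $j$ proves the lower bound. □

**Lemma 9.** *Tile $\mathbb T$ by cubes of side $b$. Fix $j\ge0$, a cube $Q$, and $n=8^jb$, where $n\le L/10$. To an arbitrary field, add on each cube within distance $2n$ of $Q$ an independent constant, uniform in $[-\delta,\delta]$. Then*
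$$\mathbb E\sum_{x\in Q}\Delta_n(x)\le C_j\,b^d(\delta b)^{-j},$$
*where $C_j$ depends only on $j$, $d$ and $\lambda$.*

*Proof.* The case $j=0$ is trivial. For the step from $n$ to $8n$, let $Z^\pm(\xi)$ be the partition function of the $4n$-neighbourhood of $Q$, with boundary condition $\pm$ and with added constant $\xi$ on $Q$. By monotonicity,
$$\sum_{x\in Q}\Delta_{8n}(x)\le\frac{d}{d\xi}\log\frac{Z^+(\xi)}{Z^-(\xi)} .$$
Integrate over $\xi\in[-\delta,\delta]$. Lemma 8 bounds the result by $C\sum_{x\in\Sigma}\Delta_n(x)$, where $\Sigma$ is the set of vertices at any fixed distance in $(n,2n]$ from $Q$.

Average over these $n$ choices of $\Sigma$, and apply the induction hypothesis to the $O(8^{jd})$ cubes that they meet. This gives
$$2\delta\,\mathbb E\sum_{x\in Q}\Delta_{8n}(x)\le \frac{C8^{jd}}{n}\,C_jb^d(\delta b)^{-j},$$
which completes the induction. □

## 5 Reduction from #BIS to Lattice Ising

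Lattice Ising is a special case of the problem considered in [10], so it is AP-reducible to #BIS. Theorem 1 therefore follows from the next lemma. Increasing $a$ only restricts the problem, so we may assume $a\ge1/2$.

**Lemma 10.** *For $d\ge3$, rational $\lambda>\lambda_c(d)$ and $1/2\le a<1$, we have* #BIS $\le_{\rm AP}$ Lattice Ising$(d,\lambda,a)$*, using only queries with relative error $1/L$.*

### 5.1 The construction

Let $B$ be the instance of #BIS, with sides $\{u_1,u_2,\dots\}$ and $\{v_1,v_2,\dots\}$, and let $\varepsilon$ be the accuracy required. Let $N$ be the least power of 2 that exceeds $|V(B)|+2$, $1/\varepsilon$ and a large constant.

**Scales.** Let $R$ be a power of $N$, fixed below, and put
$$\rho=R/N^3,\quad \ell=R/N^{3d+1},\quad \Theta=\ell^{d-1}/N^2,\quad b=N^2R,\quad\delta=1/(NR).$$
The quantity $\Theta$ is the error that we shall tolerate in estimates of interface area. Further scales are chosen in the following order, each with a constant integer exponent.

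1. Choose $P=RN^{e_0}$ with $N^4\rho^{d-1}R/P\le\Theta$, and put $L=2NP$.
2. Choose $y_1=R/N^{e_1}$ with $y_1\le\ell/N$ and $y_1L^{d-1}/R\le\Theta/N$.
3. Choose $y_0=y_1/N^{e_2}$ and then $t=y_0/N^{e_3}$, as required in Section 5.2.
4. The ratios $L/t$ and $L^{d-1}/\Theta$ are now fixed. Choose $R=N^{e_4}$ so large that
$$2N/t\le L^{-a},\qquad k\le t/N,\qquad N^2L^{d-1}k^{-1/3}\le\Theta .$$

The last choice is possible because $a<1$. Note that $L$ is polynomial in $N$, and so $\nu=O(\log^2N)$. Finally, fix a constant $j$ with $N^{j}\ge L^{2d+10}$, and put $w=16\cdot8^jt$.

**Hubs and corridors.** Each vertex of $B$ is represented by a long box, its *hub*:
$$\begin{aligned}H_{u_i}&=[0,NP)\times[iP,iP+R)\times[0,R)\times[0,R)^{d-3},\\ H_{v_{i'}}&=[i'P,i'P+R)\times[0,NP)\times[R+\rho,2R+\rho)\times[0,R)^{d-3}.\end{aligned}$$
For each edge $u_iv_{i'}$, we join the two hubs by a *corridor*. This is the cube of side $\rho$ with least corner $(i'P+R/2,\ iP+R/2,\ R,\ R/2,\dots,R/2)$.

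Let $H$ be the union of the hubs and corridors, and let $W$ be its $w$-neighbourhood.

**Belts.** Along each hub, at the positions $(i+\frac12)P$ for $0\le i<N$, mark a *belt*. This is the section of length $16\cdot8^jb$ of the $w$-neighbourhood of the hub that is centred at that position. Each component of $W$ with the belts removed either meets just one hub, or meets two hubs and contains the corridor between them.

The *core* of $u$ consists of the vertices in its belts that are at distance more than $\ell$ from the complement of $H_u$.

**Fields.** Let $\zeta$ be constant on the cubes of the $t$-grid, with independent values uniform in $[-N/t,N/t]$. Let $\xi$ be constant on the cubes of the $b$-grid, with independent values uniform in $[-\delta,\delta]$. An *allowed* field has the form
$$h=\zeta\,\mathbf 1_{\mathbb T\setminus H}+q .$$
Here $q$ vanishes outside the belts, and $q=\xi$ in the belts outside the cores. On the core of $u$,
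$$q=(1-\theta_u)\gamma_u+\theta_u(2z_u\delta+\xi),$$
where $\theta_u\in[0,1]$, $z_u=\pm1$, and
$$|\gamma_u|\le\gamma_u^*:=N^3\rho^{d-1}/|\mathrm{core}(u)| .$$
Note that $\gamma_u^*\le\delta$. Hub $u$ is *free*, with *bias* $\gamma_u$, if $\theta_u=0$. It is *forced to $z_u$* if $\theta_u=1$.

Every allowed field has $\|q\|\le3\delta$ and $\|h\|\le L^{-a}$. Outside the core, the belts of a hub have volume $O(N^3R\cdot\ell R^{d-2})$. So the total of $|q|$ there is
$$O(N^2\ell R^{d-2})\le\rho^{d-1}/N.\tag{1}$$

For each edge $e$ of $B$, we also consider the construction in which only the corridor of $e$ is present, with the same $\zeta$ and $\xi$. The lemmas below cover these *one-edge systems* as well.

In Sections 5.2 and 5.3, the graph $G$ is the one induced on $W$, and its partition function is written $Z_W$.

### 5.2 The walls favour neither phase

A *region* $H_0$ is one of the following:

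- a hub;
- a section of a hub of length $P/2$ whose ends lie on the $y_0$-grid;
- in a one-edge system, the union of the corridor and its two hubs.

The *depth* of a vertex is its distance from the complement of $H_0$. Let $H_0^*$ be the set of vertices of depth greater than $4y_1$. With $y$ ranging over the powers of 2 in $[y_0,y_1]$, put
$$\Omega=\sum_y\frac1y\,\big|\{x\in\Phi^-\cap H_0:\ \mathrm{dist}(x,H\setminus H_0)\le10y\}\big| .$$
This will pay for the places where $H_0$ is attached to the rest of $H$. Write $q_+(S)$ and $q_-(S)$ for the sums over $S$ of the positive and negative parts of $q$.

**Lemma 11.** *With probability at least $1-1/N$ over $\zeta$ and $\xi$, the following holds for every allowed field. W.o.p., every region satisfies*
$$|\Gamma\cap H_0^*|+q_+(M^-\cap H_0^*)\le C\big(\Theta+q_-(M^-\cap H_0^*)+\Omega\big),\tag{2}$$
*and also the same inequality with the signs exchanged.*

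*Proof.* **Reversing the random field.** For each $y$, use the grid of $y$-cubes aligned with $H_0$. Let $h'$ be obtained from $h$ by negating $\zeta$ on some union of these cubes. We first arrange that
$$|\log Z_W(h')-\log Z_W(h)|\le\Theta\tag{3}$$
for all allowed fields $h$ and all such $h'$.

Fix $q$ and the union of cubes. By the symmetry of $\zeta$, the two logarithms have the same mean. Each is a function of at most $(L/t)^d$ independent variables, and each variable can change it by at most $2Nt^{d-1}$. By McDiarmid's inequality, they differ by more than $\Theta/2$ with probability at most
$$4\exp\big(-c\,\Theta^2/(N^2L^dt^{d-2})\big).$$

Given $\xi$, the field $q$ depends on two real parameters per hub. A net of $N^{O(N)}$ fields therefore approximates every $q$ to within $\Theta/4$ in total. The number of combinations of system, region, union of cubes and net point is $\exp(N^{O(1)})$, where the constant does not depend on $e_3$ or $e_4$. Since $d\ge3$, a large enough $e_3$ makes (3) hold for all of them.

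**A first bound.** Let $\alpha(y)$ be the number of vertices of $\Gamma$ of depth greater than $2y$. Apply Lemma 5 with $U=\{\text{depth}>y_0\}$, $F_0=\emptyset$ and $h'=h$, taking for $Y$ all the edges leaving $U$. Both $|Y|$ and the gain are $O(L^{d-1})$. So w.o.p.
$$\alpha(y_0)\le CL^{d-1}.\tag{4}$$

**One scale.** Fix $y$. The *layer* $\{2y<\text{depth}\le3y\}$ is a union of $y$-cubes. It contains at most $\alpha':=\alpha(y)-\alpha(2y)$ vertices of $\Gamma$.

Call a $y$-cube *outer* if it lies in the $y$-neighbourhood of $H_0$ and its vertices have depth at most $3y$. Give each outer cube a nearest cube of the layer as its *reference*. A region is a box, or two boxes joined by a cube, and all its sides are much longer than $y$. So the references of two touching outer cubes are joined by a face-to-face chain of $O(1)$ cubes of the layer.

On each outer cube, let $\chi$ be the majority value of $\varphi$ on its reference. Let $\chi=+1$ elsewhere. The isoperimetric inequality in one cube, and in two adjacent cubes, gives two bounds:

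- at most $C\alpha'/y^{d-1}$ touching pairs of outer cubes have different values of $\chi$;
- at most $Cy\alpha'$ vertices of the layer have $\varphi\ne\chi$.

By averaging and (4), there is an $i\in(2y,3y]$ for which the surface $\Sigma=\{\text{depth}=i\}$ has two properties. It contains at most $C\alpha'$ vertices with $\varphi\ne\chi$, and $\varphi$ changes across at most $CL^{d-1}/y$ edges within it.

Put $U=\{\text{depth}\ge i\}$ and $F_0=\{x\in W\setminus U:\chi(x)=-1\}$. Let $h'$ be $h$ with $\zeta$ negated where $\chi=-1$. Let $Y$ consist of

- (a) the edges of $G$ with both ends outside $U$ across which $\chi$ changes;
- (b) the edges leaving $U$ from a vertex $x\in\Sigma$ with $\varphi(x)\ne\chi(x)$;
- (c) the edges leaving $U$ from a vertex $x\in\Sigma$ such that $\chi$ is not constant on $\Lambda_{k+1}(x)$.

The configuration is admissible. To check this, label vertices outside $U$ by $\chi$ and vertices in $U$ by their spin. Within a large cluster of $\omega$, no open edge outside $Y$ joins different labels. Within a small cluster of $\omega$, rules (a) and (c) ensure that each cluster of $\omega\setminus Y$ sees only one value of $\chi$ outside $U$.

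Next we bound $|Y|$. The bounds above account for $C\alpha'$ edges. The only other edges of $Y$ leave the $y$-neighbourhood of $H_0$ from an outer cube with $\chi=-1$. Since $w\ll y$, such a cube lies within $2y$ of $H\setminus H_0$. At least half of its reference lies in $\Phi^-$, and the reference is within $10y$ of $H\setminus H_0$. Hence
$$|Y|\le C(\alpha'+\Omega).$$

The terms in $\zeta$ cancel from the gain, which equals $2\sum_{x\in F}q_x\sigma_x$. We have $F\cap H_0^*=M^-\cap H_0^*$. The rest of $F$ contributes $O(\delta y_1L^{d-1})\le\Theta$. Writing $q_\pm$ for $q_\pm(M^-\cap H_0^*)$, we get
$$\mathrm{gain}\le\Theta+2q_--2q_+ .$$

The objects $U,F_0,Y,h'$ are determined by $H_0$, $y$, $i$, $\chi$ and the restriction of $\varphi$ to $\Sigma$. That restriction is determined by the edges across which it changes and by $O(1)$ further bits. So the number of possibilities is at most $\exp(C(L^{d-1}/y_0)\log L)\le e^\Theta$. Also $k^{-1/3}|\partial U|\le\Theta$.

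Apply Lemma 5 to every possibility with $X=3\Theta$, and use (3). Since $U^\circ$ contains all vertices of depth greater than $4y$, we find that w.o.p., for every $y$,
$$c_2\,\alpha(2y)+2q_+\le C_3\big(\alpha(y)-\alpha(2y)\big)+C(\Theta+q_-+\Omega),$$
where $C_3$ depends only on $d$ and $\lambda$.

**Iteration.** Put $\tilde\alpha=\alpha+2q_+/c_2$. The last inequality gives
$$\tilde\alpha(2y)\le\frac{C_3}{C_3+c_2}\,\tilde\alpha(y)+C(\Theta+q_-+\Omega).$$
By (4), $\tilde\alpha(y_0)\le CL^{d-1}$. There are at least $e_2\log_2N$ steps from $y_0$ to $2y_1$. For a large enough $e_2$, they reduce the contribution of $\tilde\alpha(y_0)$ below $\Theta$. Since $\alpha(2y_1)=|\Gamma\cap H_0^*|$, this proves (2). The other sign is symmetric. □

From now on we assume that $\zeta$ and $\xi$ satisfy the conclusion of Lemma 11.

### 5.3 Each hub behaves as one spin

Let $Q_u$ be the $(\ell/8)$-neighbourhood of the core of $u$.

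**Lemma 12.** *For every allowed field and every hub $u$, the set $Q_u$ is pure w.o.p. If $sq\ge\gamma_u^*$ throughout the core of $u$, then its sign is $s$ w.o.p.*

*Proof.* **The whole hub.** Take $H_0=H_u$. There are at most $N$ corridors, so $\Omega=O(N\rho^{d-1}\log N)$ for either sign. On the core, $z_uq\ge-\gamma_u^*$. Together with (1), this shows that one of $q_+(H_u)$ and $q_-(H_u)$ is at most $2N^3\rho^{d-1}$. The corresponding form of (2) gives
$$|\Gamma\cap H_u^*|\le CN^3\rho^{d-1}=o(R^{d-1}).$$

Cover $H_u^*$ by a chain of overlapping cubes with sides of order $R$. By isoperimetry, $\varphi$ has the same majority value in all of them. By symmetry we may suppose that this value is $+$. Then
$$|\Phi^-\cap H_u^*|\le CN^3\rho^{d-1}R .$$

**Near a belt.** Consider the belt at $(i+\frac12)P$. Let $H_0$ be a section of length $P/2$ that starts between $iP+P/8$ and $iP+3P/8$. It contains the belt's part of the hub and touches no corridor.

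Vertices outside $H_u^*$ contribute $O(y_1R^{d-2}\log N)\le\Theta$ to $\Omega$. Averaged over the starting point, vertices of $H_u^*$ contribute
$$O\big(|\Phi^-\cap H_u^*|\log N/P\big)\le\Theta .$$
So we can choose $H_0$ with $\Omega\le2\Theta$.

Isoperimetry gives $|\Phi^-\cap H_0^*|\le CR\,|\Gamma\cap H_0^*|$. Hence the term $q_-(M^-\cap H_0^*)$ in (2) is at most $(C/N)|\Gamma\cap H_0^*|$, and it can be absorbed into the left side. Thus $|\Gamma\cap H_0^*|\le C\Theta$. By isoperimetry again,
$$|\Phi^-\cap H_0^*|\le C\Theta^{d/(d-1)}\le C\ell^d/N^2.\tag{5}$$

**No large minus cluster.** Let $x$ be within $\ell/4$ of this part of the core, so that $\Lambda_{\ell/2}(x)\subseteq H_0^*$. For $k\le n\le\ell/2$, put $V(n)=|\Phi^-\cap\Lambda_n(x)|$ and $V'(n)=V(n)-V(n-3\nu)$.

Apply Lemma 5 with $U=\Lambda_n(x)$, $F_0=\emptyset$ and $h'=h$, taking for $Y$ the edges that leave $U$ from $M^-$. There are at most $(dL^d)^{|Y|}$ edge sets of a given size $|Y|$, so we take $X=\nu+2|Y|\log(dL^d)$. Since $|Y|\le2dV'(n)$, w.o.p. we have, for all $x$ and $n$,
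$$|\Gamma\cap U^\circ|\le C\big(\delta V(n)+V'(n)\log L+\nu\big).$$
Every boundary edge of $\Phi^-\cap U$ touches $\Gamma\cap U^\circ$ or $\Phi^-\cap\partial U$. By isoperimetry, the same bound therefore holds for $V(n)^{1-1/d}$.

Suppose that $x\in M^-$. Then $k/2\le V(n)\le(2\ell)^d$, so the terms $\nu$ and $\delta V(n)$ are both $o(V(n)^{1-1/d})$. It follows that
$$V(n)^{1/d}-V(n-3\nu)^{1/d}\ge\frac{V'(n)}{d\,V(n)^{1-1/d}}\ge\frac{c}{\log L}.$$
Summing over $n$ in steps of $3\nu$ gives $V(\ell/2)\ge(c\ell/\log^3L)^d$, which contradicts (5).

So $M^-$ avoids the $(\ell/4)$-neighbourhood of the core. By Lemma 4, $\Gamma$ avoids $Q_u$ w.o.p. Therefore $Q_u$ is pure, and its sign is the majority sign of the hub.

**The sign.** Suppose that $q\ge\gamma_u^*$ on the core and that the sign is $-$. Then $M^-$ contains at least a fraction $(C\nu)^{-d}$ of the core. With $H_0=H_u$, the left side of (2) is at least $N^3\rho^{d-1}(C\nu)^{-d}$. By (1), the right side is $O(N\rho^{d-1}\log N)$. This is a contradiction. The case $s=-1$ is symmetric. □

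Call the sign of $Q_u$ the *label* of $u$. Let $h^\gamma$ be the field in which all hubs are free, with biases $\gamma=(\gamma_u)$. Let $h^z$ be the field in which every hub $u$ is forced to $z_u$.

Forcing a free hub to $s$ adds to the field the function $v=2s\delta+\xi-\gamma_u$ on its core. This satisfies $sv\ge0$, and all the intermediate fields are allowed. By Lemma 12, we may apply Lemma 7, which we do with $A=2$.

The resulting integral depends only on the field near the core of $u$. We write it as $I_u^s(\gamma_u)$. It is a Lipschitz function of $\gamma_u$, with constant polynomial in $L$. Put
$$\Psi(z)=\log Z_W(h^z)-\sum_uI_u^{z_u}(\gamma_u).$$
Applying Lemma 7 to one hub after another gives
$$Z_W(h^\gamma)=\big(1+O(N/L^2)\big)\sum_ze^{\Psi(z)}.\tag{6}$$

We record one more consequence of Lemma 7. Suppose that $u$ is free, that every other hub is forced according to $z$, and that the label of $u$ is $z_u$ w.o.p. If $z'$ is $z$ reversed at $u$, then
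$$\Psi(z)-\Psi(z')\ge2\log L-O(1).\tag{7}$$

### 5.4 The effective interactions

Write $Z_{\mathbb T}$ for the partition function on the whole torus.

**Lemma 13.** *With probability at least $1-2/N$ over $\zeta$ and $\xi$, the conclusion of Lemma 11 and the following statements all hold.*

1. *The difference $\log Z_{\mathbb T}(h)-\log Z_W(h)$ varies by at most $1/L$ over the allowed fields $h$.*
2. *There are numbers $a_0$, $a_u$ and $J_{uv}$ such that, for all $z$,*
$$\log Z_W(h^z)=a_0+\sum_ua_uz_u+\sum_{uv\in E(B)}J_{uv}z_uz_v\pm1/L .$$
3. *Every edge $uv$ of $B$ has $4J_{uv}\ge3\log L$.*

*Proof.* We apply Lemma 9 in two places.

First, let $\Sigma$ be the set of vertices at distance $w/2$ from $H$, and use the random field $\zeta$ with $n=8^jt$. The field on the relevant boxes does not depend on the fields on the cores.

Second, let $\Sigma$ be the middle cross-section of a belt in $W$, and use $\xi$ with $n=8^jb$. When its hub is forced to $z_u$, the field in the belt is $\xi$ plus a field that is independent of $\xi$. So Lemma 9 applies for each of the two values of $z_u$.

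In both cases, the product of the cube side and the amplitude of the random field is $N$. By the choice of $j$ and Markov's inequality, with probability at least $1-1/N$ all the sums $\sum_{x\in\Sigma}\Delta_n(x)$ are at most $L^{-3}$. This includes the sums for the one-edge systems.

For statement 1, fix the spins outside $W$. They act as fields on the outermost vertices of $W$. By Lemma 8, these fields change any ratio $Z_W(h)/Z_W(\tilde h)$ of allowed fields by a factor $e^{O(L^{-3})}$. Now sum over the spins outside $W$.

For statement 2, let $Z(\tau,\tau')$ be the partition function of a belt, given the spins just beyond its two ends. Fix reference values $\tau_0,\tau_0'$. Lemma 8 gives
$$Z(\tau,\tau')=e^{O(L^{-3})}\,\frac{Z(\tau,\tau'_0)\,Z(\tau_0,\tau')}{Z(\tau_0,\tau_0')}.$$
Substitute this for every belt. The sum over the remaining spins then factorises over the components of $W$ with the belts removed. Each factor depends on one value $z_u$, or on the two values $z_u,z_v$ at a corridor. This proves statement 2.

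It also shows that $J_{uv}$ is determined by one component and the belts next to it. So $J_{uv}$ has the same value in the one-edge system for $uv$, and we prove statement 3 there.

Force $u$ to $+$, leave $v$ free with bias 0, and force the other hubs arbitrarily. Let $H_0$ consist of the two hubs and their corridor. Then $\Omega=0$, and $q_-(H_0)\le2\rho^{d-1}/N$ by (1). So (2) gives
$$|\Gamma\cap H_0^*|=O(\rho^{d-1}/N).$$
The two cores are joined in $H_0^*$ by a chain of overlapping cubes of side $\rho/2$. By isoperimetry, the majority value of $\varphi$ cannot change along this chain. Hence the label of $v$ is $+$ w.o.p.

Similarly, if $u$ is forced to $-$, then the label of $v$ is $-$ w.o.p. Showing only the arguments $z_u$ and $z_v$, two applications of (7) give
$$\Psi(+,+)-\Psi(+,-)+\Psi(-,-)-\Psi(-,+)\ge4\log L-O(1).$$
The integrals cancel from the left side, which therefore equals $4J_{uv}+O(1/L)$. □

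### 5.5 Choosing the biases

Let $z^\emptyset$ give the value $-1$ to every $u_i$ and $+1$ to every $v_i$. For $S\subseteq V(B)$, let $z^S$ be $z^\emptyset$ reversed on $S$. Put
$$p_u(\gamma_u)=\Psi(z^{\{u\}})-\Psi(z^\emptyset),$$
which depends on no other bias. By Lemma 13,
$$\Psi(z^S)-\Psi(z^\emptyset)=\sum_{u\in S}p_u(\gamma_u)-4\sum_{uv\in E(B),\ u,v\in S}J_{uv}+O(N/L).\tag{8}$$

By Lemma 12 and (7), the values $p_u(\gamma_u^*)$ and $p_u(-\gamma_u^*)$ have opposite signs. The function $p_u$ is Lipschitz with a constant polynomial in $L$. It can be estimated to within $O(1/L)$ by sampling the integrals and querying the oracle for $Z_{\mathbb T}(h^{z^{\{u\}}})$ and $Z_{\mathbb T}(h^{z^\emptyset})$. Here we use statement 1 of Lemma 13.

A search over a grid of polynomial size therefore finds biases with
$$|p_u(\gamma_u)|\le\varepsilon/(10N)\quad\text{for every }u.$$

Let $\#\mathrm{IS}(B)$ be the number of independent sets of $B$. Any set $S$ becomes independent when we delete those $u_i\in S$ that have a neighbour in $S$. By statement 3 of Lemma 13, each deleted vertex accounts for a factor of at most $L^{-3}$ in the weight of $S$. Hence
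$$\#\mathrm{IS}(B)\le\sum_S\exp\Big(-4\sum_{uv\in E(B),\ u,v\in S}J_{uv}\Big)\le(1+L^{-3})^N\,\#\mathrm{IS}(B).$$
Combining this with (6), (8) and statement 1 of Lemma 13 gives
$$\frac{Z_{\mathbb T}(h^\gamma)}{Z_{\mathbb T}(h^{z^\emptyset})}\,\exp\Big(\sum_uI_u^{z_u^\emptyset}(\gamma_u)\Big)=e^{\pm\varepsilon/2}\,\#\mathrm{IS}(B).$$

The reduction estimates the left side, using two further queries and sampling for the integrals, and outputs the result. All its queries are allowed fields, so they are instances of Lattice Ising$(d,\lambda,a)$. Relative error $1/L$ suffices for each of them.

Repeating each estimate and taking medians makes the total failure probability, including that of Lemma 13, less than $1/4$. The running time is polynomial in $|V(B)|$ and $1/\varepsilon$. This completes the proof of Lemma 10, and hence of Theorem 1.

## References

[1] M. Aizenman, M. Harel and R. Peled, Exponential decay of correlations in the 2D random field Ising model, *Journal of Statistical Physics* **180** (2020).

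[2] M. Aizenman and J. Wehr, Rounding effects of quenched randomness on first-order phase transitions, *Communications in Mathematical Physics* **130** (1990).

[3] T. Bodineau, Slab percolation for the Ising model, *Probability Theory and Related Fields* **132** (2005).

[4] B. Bollobás and I. Leader, Edge-isoperimetric inequalities in the grid, *Combinatorica* **11** (1991).

[5] J.-Y. Cai, A. Galanis, L.A. Goldberg, H. Guo, M. Jerrum, D. Štefankovič and E. Vigoda, #BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region, *Journal of Computer and System Sciences* **82** (2016).

[6] J. Ding, J. Song and R. Sun, A new correlation inequality for Ising models with external fields, arXiv:2107.09243.

[7] J. Ding and Z. Zhuang, Long range order for random field Ising and Potts models, *Communications on Pure and Applied Mathematics* **77** (2024).

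[8] H. Duminil-Copin, S. Goswami and A. Raoufi, Exponential decay of truncated correlations for the Ising model in any dimension for all but the critical temperature, *Communications in Mathematical Physics* **374** (2020); arXiv:1808.00439.

[9] M. Dyer, L.A. Goldberg, C. Greenhill and M. Jerrum, On the relative complexity of approximate counting problems, *Algorithmica* **38** (2003).

[10] L.A. Goldberg and M. Jerrum, The complexity of ferromagnetic Ising with local fields, *Combinatorics, Probability and Computing* **16** (2007).

[11] G. Grimmett, *The Random-Cluster Model*, Springer, 2006.

[12] H. Guo and M. Jerrum, Random cluster dynamics for the Ising model is rapidly mixing, *Annals of Applied Probability* **28** (2018).

[13] T. Helmuth, H. Lee, W. Perkins, M. Ravichandran and Q. Wu, Approximation algorithms for the random-field Ising model, arXiv:2108.11889.

[14] M. Jerrum and A. Sinclair, Polynomial-time approximation algorithms for the Ising model, *SIAM Journal on Computing* **22** (1993).

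[15] J. Liu and Y. Yin, Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time, arXiv:2611.06657.

[16] A. Pisztora, Surface order large deviations for Ising, Potts and percolation models, *Probability Theory and Related Fields* **104** (1996).

[17] R.H. Schonmann and S.B. Shlosman, Constrained variational problem with applications to the Ising model, *Journal of Statistical Physics* **83** (1996).

[18] A. Sly, Computational transition at the uniqueness threshold, *Proceedings of FOCS* (2010).

[19] Á. Timár, Boundary-connectivity via graph theory, *Proceedings of the American Mathematical Society* **141** (2013).
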